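# A Short Proof of the Optimality of the Staircase Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geng and Viswanath proved that the cheapest noise which makes a real-valued query $\epsilon$-differentially private has a staircase-shaped density. Their theorem covers every symmetric increasing cost of at most exponential growth. We give a half-page proof, which needs no growth condition. Over the first sensitivity interval, the tail function of any private noise lies above two straight lines, and these two lines form the tail function of a staircase. The privacy constraint then carries the comparison to all later intervals. No discretization, rearrangement, perturbation or extreme-point argument is used. As a consequence, staircase noise stays optimal when the noise may depend arbitrarily on the query output, as Geng and Viswanath conjectured. We also give short proofs of the known results for integer-valued and vector-valued queries.

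## I. Introduction

A differentially private mechanism protects the individuals in a database by randomizing its answers, and pays for this protection in accuracy. For a numerical query, the usual method is to add Laplacian noise [1]. It is natural to ask which noise costs the least.

For count queries, Ghosh, Roughgarden and Sundararajan [2] and Gupte and Sundararajan [3] showed that geometric noise, suitably remapped, is optimal. For real-valued queries, Geng and Viswanath [4] showed that the answer is a staircase distribution. Their proof improves a given noise distribution through a long sequence of modifications. In this paper we leave the given distribution as it is. We read off a single number from it, and that number identifies a staircase which is at least as good.

### A. Background on Differential Privacy

A mechanism $\mathcal K$ is $\epsilon$-differentially private [1] if
$$\Pr[\mathcal K(D_1)\in S]\le e^\epsilon\Pr[\mathcal K(D_2)\in S]$$
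for all neighboring datasets $D_1,D_2$ and all measurable sets $S$. The sensitivity $\Delta$ of a query $q$ is the largest value of $|q(D_1)-q(D_2)|$ over neighboring datasets. We fix $\epsilon,\Delta>0$ and write $b\triangleq e^{-\epsilon}$.

### B. Problem Formulation

*1) Differential Privacy Constraint:* The mechanism releases $q(D)+X$, where the noise $X$ has distribution $\mathcal P$. As in [4], we require
$$\mathcal P(S)\le e^\epsilon\,\mathcal P(S+d)\qquad\text{for all Borel sets }S\text{ and all }|d|\le\Delta. \tag{1}$$
Let $\mathcal{SP}$ be the set of probability measures on $\mathbb R$ satisfying (1). They are not assumed to be symmetric or to have densities.

*2) Utility Model:* A *cost function* is any $\mathcal L:\mathbb R\to\mathbb R$ that is even and nondecreasing on $[0,\infty)$. The cost of $\mathcal P$ is $V(\mathcal P)\triangleq\int\mathcal L\,d\mathcal P$, which may be $+\infty$. The problem is to minimize $V$ over $\mathcal{SP}$.

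### C. An Overview of Our Results

For $\gamma\in[0,1]$, the staircase distribution $\mathcal P_\gamma$ of [4] has density
$$f_\gamma(x)=a(\gamma)\,b^{\lfloor |x|/\Delta+1-\gamma\rfloor},\qquad a(\gamma)\triangleq\frac{1-b}{2\Delta(\gamma+b(1-\gamma))}. \tag{2}$$
Moving $x$ by at most $\Delta$ changes the exponent by at most one, so $\mathcal P_\gamma\in\mathcal{SP}$. Our main contribution is a new proof of the following theorem.

**Theorem 1.** *For every cost function,*
$$\inf_{\mathcal P\in\mathcal{SP}}V(\mathcal P)=\min_{\gamma\in[0,1]}V(\mathcal P_\gamma).$$

This is the main theorem of Geng and Viswanath [4, Theorem 3], without their hypothesis that $\mathcal L(x+1)/\mathcal L(x)$ is bounded for large $x$. The entire proof is in Section II and uses only textbook integration theory. The later sections give extensions, none of which is needed for Theorem 1.

### D. Connection to the Literature

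*1) Relation to Geng and Viswanath [4]:* Their proof has eight steps. It symmetrizes the noise, approximates it by histograms, sorts the bins, enforces geometric decay, and then moves mass between bins until a staircase remains. The growth hypothesis controls the error of the approximation. Our proof has no approximation step, so the hypothesis disappears.

*2) Relation to Soria-Comas and Domingo-Ferrer [5]:* These authors found the staircase independently. They rank noise distributions by how concentrated they are around zero, and the form of our Theorem 2 is due to them. They treat absolutely continuous noise under further regularity assumptions, and argue by moving mass toward the origin. We replace these modifications by two inequalities valid for all of $\mathcal{SP}$.

*3) Relation to Awan and Vadhan [6] and Awan and Ramasethu [7]:* Propagating tail probabilities in steps of $\Delta$ is a standard use of the privacy constraint, and it underlies the canonical noise distributions of [6]. In [7] it gives sharp tail bounds at multiples of $\Delta/2$. An example there shows that the comparison with the canonical noise, which is the staircase with $\gamma=1/2$, can fail between those points. We obtain a comparison at every point by choosing $\gamma$ according to the competing noise.

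*4) Relation to Work on Vector Queries:* Geng, Kairouz, Oh and Viswanath [8] proved staircase optimality for the $\ell_1$ norm in two dimensions and conjectured it in all dimensions. Kulesza, Suresh and Wang [9] proved it for all dimensions and norms. Melbourne, Diaz and Asoodeh [10] use rearrangement theory to reduce the problem to a convex family whose extreme points are staircases. Section V reproves the vector result. We have not compared that argument with the full texts of [9] and [10], and we claim no priority for its ingredients.

### E. Organization

Section II proves Theorem 1. Section III treats noise that depends on the query output. Sections IV and V treat integer-valued and vector-valued queries, and Section VI concludes. The three extensions are proved in the appendices.

## II. Optimal Noise Probability Distribution

Every private noise is dominated by a single staircase, whatever the cost function.

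**Theorem 2.** *Let $X\sim\mathcal P\in\mathcal{SP}$. There is $\gamma\in[0,1]$ such that $Z_\gamma\sim\mathcal P_\gamma$ satisfies*
$$\Pr[|X|>x]\ \ge\ \Pr[|Z_\gamma|>x]\qquad\text{for all }x\ge0.$$

*Proof.* Rescale so that $\Delta=1$, and denote the two sides by $T(x)$ and $T_\gamma(x)$.

*Step 1: $|X|$ has a density.* By (1) and Fubini's theorem, with $\lambda$ denoting Lebesgue measure,
$$b\,\mathcal P(S)\le\int_0^1\mathcal P(S+t)\,dt\le\int_{\mathbb R}\mathcal P(S+t)\,dt=\lambda(S).$$
By Lebesgue's differentiation theorem, $f(x)\triangleq\limsup_n n\,\mathcal P([x,x+\frac1n])$ is therefore a bounded density of $\mathcal P$. Applying (1) to these intervals gives $f(y)\ge bf(x)$ whenever $|x-y|\le1$. Hence the density $g(x)\triangleq f(x)+f(-x)$ of $|X|$ satisfies
$$g(y)\ge b\,g(x)\qquad\text{for all }x,y\ge0\text{ with }|x-y|\le1. \tag{3}$$

*Step 2: The tail lies above two lines.* Integrating $g(y+1)\ge b\,g(y)$ over $y>x$ gives
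$$T(x+1)\ge b\,T(x)\qquad\text{for all }x\ge0. \tag{4}$$
In particular $T(1)\ge b$, since $T(0)=1$. Let $M\triangleq\sup_{[0,1]}g$. By (3), $bM\le g\le M$ on $[0,1]$. So for $0\le x\le1$,
$$T(x)=1-\int_0^xg\ \ge\ 1-Mx, \tag{5}$$
$$T(x)=T(1)+\int_x^1g\ \ge\ b+bM(1-x). \tag{6}$$

*Step 3: The two lines form a staircase tail.* Put $M_\gamma\triangleq2a(\gamma)$. The density of $|Z_\gamma|$ equals $M_\gamma$ on $[0,\gamma)$ and $bM_\gamma$ on $[\gamma,1)$, and it is multiplied by $b$ when its argument increases by one. Thus $T_\gamma$ satisfies (4) with equality, and
$$T_\gamma(x)=\begin{cases}1-M_\gamma x,&0\le x\le\gamma,\\ b+bM_\gamma(1-x),&\gamma\le x\le1.\end{cases}$$
As $\gamma$ runs over $[0,1]$, the height $M_\gamma$ decreases continuously from $M_0=(1-b)/b$ to $M_1=1-b$. Setting $x=0$ in (6) shows that $M\le M_0$.

If $M\ge M_1$, choose $\gamma$ with $M_\gamma=M$. Then (5) and (6) give $T\ge T_\gamma$ on $[0,1]$. If $M<M_1$, choose $\gamma=1$, and (5) alone gives the same conclusion.

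Finally, $T(x)\ge T_\gamma(x)$ implies $T(x+1)\ge bT(x)\ge bT_\gamma(x)=T_\gamma(x+1)$. Hence $T\ge T_\gamma$ on $[0,\infty)$. ∎

*Proof of Theorem 1.* Subtracting $\mathcal L(0)$, we may assume $\mathcal L\ge0$. Given $\mathcal P\in\mathcal{SP}$, take $\gamma$ from Theorem 2. Each set $\{x\ge0:\mathcal L(x)>s\}$ is empty or a half-line, and neither $|X|$ nor $|Z_\gamma|$ has atoms. Therefore
$$V(\mathcal P)=\int_0^\infty\Pr[\mathcal L(|X|)>s]\,ds\ \ge\ \int_0^\infty\Pr[\mathcal L(|Z_\gamma|)>s]\,ds=V(\mathcal P_\gamma).$$
Since every $\mathcal P_\gamma$ lies in $\mathcal{SP}$, the two infima agree. If $\gamma_n\to\gamma$, then $f_{\gamma_n}\to f_\gamma$ almost everywhere. By Fatou's lemma, $V(\mathcal P_\gamma)$ is thus lower semicontinuous in $\gamma$, and it attains its minimum on $[0,1]$. ∎

*Example.* For Laplacian noise with $\Delta=1$, we have $T(x)=e^{-\epsilon x}$ and $M=\epsilon$. The lines in (5) and (6) are the tangents to $T$ at $0$ and $1$. They meet at $\gamma=\frac1\epsilon-\frac1{e^\epsilon-1}$. The staircase with this parameter is at least as good as Laplacian noise for all cost functions at once.

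## III. Optimality of Query-Output Independent Perturbation

More generally, a mechanism may add noise with distribution $\nu_t$ when the query output is $t$. The privacy constraint becomes
$$\nu_t(S)\le e^\epsilon\,\nu_{t-d}(S+d)\qquad\text{for all }t\in\mathbb R,\ |d|\le\Delta\text{ and Borel }S. \tag{7}$$
Geng and Viswanath [4, Theorem 2] showed that this freedom does not lower the worst-case cost if $t\mapsto\nu_t$ is periodic and piecewise constant. They conjectured that this restriction is unnecessary. We confirm the conjecture for the cost functions of Theorem 1. The map $t\mapsto\nu_t$ need not even be measurable.

**Theorem 3.** *For every cost function and every family of probability measures satisfying (7),*
$$\sup_{t\in\mathbb R}V(\nu_t)\ge\min_{\gamma\in[0,1]}V(\mathcal P_\gamma).$$

*Proof.* We average over $t$, as in [4]. In place of a period we use slowly varying weights, in the manner of the Hunt–Stein theorem [11]. See Appendix A. ∎

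## IV. Extension to the Discrete Setting

Let $\Delta$ be a positive integer. For integer-valued noise, the constraint is
$$\mathcal P(i)\le e^\epsilon\,\mathcal P(i+d)\qquad\text{for all }i,d\in\mathbb Z\text{ with }|d|\le\Delta. \tag{8}$$
For $r=1,\dots,\Delta$, the discrete staircase of [4] is
$$\mathcal Q_r(i)=a_r\,b^{\lfloor(|i|+\Delta-r)/\Delta\rfloor},\qquad a_r\triangleq\frac{1-b}{2r+2b(\Delta-r)-(1-b)}.$$
It satisfies (8), and for $\Delta=1$ it is the geometric noise of [2].

**Theorem 4** ([4, Theorems 11 and 12]). *For every cost function and every probability distribution $\mathcal P$ on $\mathbb Z$ satisfying (8), we have $V(\mathcal P)\ge\min_rV(\mathcal Q_r)$.*

*Proof.* The bounds (5) and (6) carry over with sums in place of integrals. For $\Delta=1$, the resulting tail comparison is already in [7]. See Appendix B. ∎

## V. Extension to the Multidimensional Setting

Fix a norm $\|\cdot\|$ on $\mathbb R^m$, and call a noise private if (1) holds for all $\|d\|\le\Delta$. Let $Z_\gamma$ have density proportional to $s_\gamma(\|z\|/\Delta)$, where $s_\gamma(x)\triangleq b^{\lfloor x+1-\gamma\rfloor}$. By the triangle inequality, $Z_\gamma$ is private.

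**Theorem 5** (see [9], [10]). *For every cost function and every private noise $X$ in $\mathbb R^m$, there is $\gamma\in[0,1]$ with $\mathbb E\,\mathcal L(\|Z_\gamma\|)\le\mathbb E\,\mathcal L(\|X\|)$.*

*Proof.* For $m\ge2$, staircases no longer give equality in (4), so we compare densities rather than tails. See Appendix C. ∎

## VI. Conclusion

For a real-valued query, staircase optimality rests on two consequences of privacy. The density of $|X|$ varies by a factor of at most $e^\epsilon$ on $[0,\Delta]$. Its tail shrinks by a factor of at most $e^\epsilon$ in each step of length $\Delta$. Staircases meet both limits exactly, and matching the peak of the density on $[0,\Delta]$ selects one that is at least as good as the given noise.

## Appendix A: Proof of Theorem 3

Assume $\Delta=1$ and $\mathcal L\ge0$, and let $C\triangleq\sup_tV(\nu_t)$. For an integer $n\ge1$, put $\epsilon_n\triangleq\epsilon+1/n$.

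*Step 1: Averaging.* Let $(w_j)_{j\in\mathbb Z}$ be probability weights proportional to $e^{-|j|/n^2}$, and set $\mu_n\triangleq\sum_jw_j\,\nu_{j/n}$. Then $V(\mu_n)\le C$. For integers $|k|\le n$ we have $w_j\le e^{1/n}w_{j-k}$, so (7) gives
$$\mu_n(S)\le e^{\epsilon_n}\sum_jw_{j-k}\,\nu_{(j-k)/n}(S+k/n)=e^{\epsilon_n}\mu_n(S+k/n). \tag{9}$$

*Step 2: Passing to all shifts.* Let $X_n\sim\mu_n$, let $U$ be independent of $X_n$ and uniform on $[0,1)$, and set $Y_n\triangleq(\lfloor nX_n\rfloor+U)/n$. The density of $Y_n$ at $x$ is $n\,\mu_n([\frac in,\frac{i+1}n))$, where $i=\lfloor nx\rfloor$. If $|x-y|\le1$, then $|\lfloor nx\rfloor-\lfloor ny\rfloor|\le n$. By (9), the law of $Y_n$ therefore satisfies (1) with $\epsilon_n$ in place of $\epsilon$.

*Step 3: Taking the limit.* Consider the cost function $\mathcal L_n(x)\triangleq\mathcal L(\max\{|x|-1/n,0\})$. Since $|Y_n-X_n|\le1/n$, we have $\mathcal L_n(Y_n)\le\mathcal L(X_n)$. Let $f^{(n)}_\gamma$ be the density (2) with parameter $\epsilon_n$. Theorem 1 gives $\gamma_n\in[0,1]$ such that
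$$\int\mathcal L_n(x)f^{(n)}_{\gamma_n}(x)\,dx\le\mathbb E\,\mathcal L_n(Y_n)\le C.$$
Pass to a subsequence along which $\gamma_n\to\gamma$. The integrand converges to $\mathcal L(x)f_\gamma(x)$ outside the countably many discontinuities of $\mathcal L$ and the points with $|x|-\gamma\in\mathbb Z$. Fatou's lemma gives $V(\mathcal P_\gamma)\le C$. ∎

## Appendix B: Proof of Theorem 4

Let $X\sim\mathcal P$ and $p(i)\triangleq(\mathcal P(i)+\mathcal P(-i))/2$. Then $p$ also satisfies (8). For $j\ge1$, put $T(j)\triangleq\Pr[|X|\ge j]=2\sum_{i\ge j}p(i)$. Summing $p(i+\Delta)\ge b\,p(i)$ gives
$$T(j+\Delta)\ge b\,T(j). \tag{10}$$
Let $M\triangleq\max_{0\le i\le\Delta}p(i)$. Then $bM\le p(i)\le M$ for $0\le i\le\Delta$, and $T(\Delta+1)\ge bT(1)\ge b(1-M)$. So for $1\le j\le\Delta$,
$$T(j)\ge A_j(M)\triangleq1-(2j-1)M,$$
$$T(j)\ge B_j(M)\triangleq b(1-M)+2bM(\Delta+1-j).$$
Both bounds are affine in $M$, with $A_j$ decreasing and $B_j$ increasing.

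The tail $T_r$ of $\mathcal Q_r$ satisfies (10) with equality. It equals $A_j(a_r)$ for $1\le j\le r$ and $B_j(a_r)$ for $r\le j\le\Delta$. Since $a_r$ decreases with $r$, we have the following comparisons on $\{1,\dots,\Delta\}$.

- If $M\ge a_1$, the bounds $B_j$ give $T\ge T_1$.
- If $M\le a_\Delta$, the bounds $A_j$ give $T\ge T_\Delta$.
- Otherwise $M=\theta a_r+(1-\theta)a_{r+1}$ for some $r<\Delta$ and $\theta\in[0,1]$. Using $A_j$ for $j\le r$ and $B_j$ for $j>r$ gives $T\ge\theta T_r+(1-\theta)T_{r+1}$.

By (10), each comparison extends to all $j\ge1$. The theorem follows because
$$V(\mathcal P)=\mathcal L(0)+\sum_{j\ge1}\big(\mathcal L(j)-\mathcal L(j-1)\big)T(j),$$
and the coefficients of the $T(j)$ are nonnegative. ∎

## Appendix C: Proof of Theorem 5

Assume $\Delta=1$. Let $v\triangleq\mathbb E\,\mathcal L(\|X\|)$, which we may assume is finite.

*Step 1: The radial density.* Let $K$ be the unit ball. Averaging (1) over shifts in $K$ gives $b\,\lambda(K)\mathcal P(S)\le\lambda(S)$. As in Section II, $f(z)\triangleq\limsup_n\mathcal P(z+K/n)/\lambda(K/n)$ is a bounded density of $X$, and $f(z')\ge bf(z)$ whenever $\|z-z'\|\le1$.

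In polar coordinates $z=x\theta$, Lebesgue measure is $x^{m-1}dx\,\sigma(d\theta)$ for a finite measure $\sigma$ on $\{\|\theta\|=1\}$. So $\|X\|$ has density $g(x)x^{m-1}$, where $g(x)\triangleq\int f(x\theta)\,\sigma(d\theta)$ is bounded and satisfies (3). Iterating (3) gives
$$g(x)\ge b^{\lceil|x-y|\rceil}g(y)\qquad\text{for all }x,y\ge0. \tag{11}$$
In particular, $g$ is positive everywhere.

*Step 2: An envelope.* Since $v$ is an average of $\mathcal L$, the number $\rho\triangleq\inf\{x\ge0:\mathcal L(x)\ge v\}$ is finite. Following McShane's formula for extending Lipschitz functions [12], define
$$h(x)\triangleq\sup_{0\le y\le\rho}b^{\lceil x-y\rceil}g(y),\qquad x\ge0.$$
Taking $y=x$ shows that $h\ge g$ on $[0,\rho]$, and (11) shows that $h\le g$ on $[\rho,\infty)$. Hence $(\mathcal L-v)h\le(\mathcal L-v)g$ everywhere, and
$$\int_0^\infty(\mathcal L(x)-v)\,h(x)\,x^{m-1}dx\le0. \tag{12}$$

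*Step 3: The envelope is a mixture of staircases.* By its definition, $h$ is finite, positive and nonincreasing, and $h(x+1)=b\,h(x)$. So $(h(x)/h(0)-b)/(1-b)$ falls from $1$ to $0$ on $[0,1]$. Outside a countable set, it equals $\Pr[\Gamma>x]$ for some random variable $\Gamma$ with values in $[0,1]$.

On $[0,1)$ we have $s_\gamma(x)=b+(1-b)\mathbf 1\{\gamma>x\}$. Thus $h=h(0)\,\mathbb E\,s_\Gamma$ almost everywhere on $[0,1)$. The same holds on $[0,\infty)$, since a unit shift multiplies both sides by $b$. Substituting in (12) gives
$$\mathbb E\int_0^\infty(\mathcal L(x)-v)\,s_\Gamma(x)\,x^{m-1}dx\le0.$$
Fubini's theorem applies because the integrand is bounded below by the integrable function $(\mathcal L(0)-v)\,s_1(x)\,x^{m-1}$. The inner integral is therefore nonpositive for some value $\gamma$ of $\Gamma$, which means that $\mathbb E\,\mathcal L(\|Z_\gamma\|)\le v$. ∎
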